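# Birth and Death of a Hard Edge in the Dyson Brownian Motion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyson's Brownian motion of $N$ levels is studied, for every $\beta>0$, when the levels feel a constant force and are reflected at a wall. Suppose that the force points away from the wall and is initially weaker than the repulsion there. We prove that the spectrum then leaves the wall through an edge which is neither soft nor hard. At the last contact, with high probability, the $k$-th level lies between constant multiples of $(k/N)^{9/10}$ and $(k/N)^{16/23}$ for all large $k\le cN$. The soft edge scaling $(k/N)^{2/3}$ therefore fails. The non-linear hydrodynamical equation is shown to have a similarity solution with density $x^\gamma$ at lift-off, where $1/4<\gamma<1/3$; convergence to this solution is not proved. We also treat the impact of an edge at non-zero speed. For levels released from a point, the hard edge is born as a finite Laguerre ensemble whose size is the counting function of the Airy$_\beta$ process.

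## 1 Introduction.

The eigenvalues of an invariant random matrix ensemble form a gas of $N$ charges with logarithmic repulsion at inverse temperature $\beta$. The spectrum generically ends in one of two ways. At a soft edge the density vanishes like $\sqrt x$, and the $k$-th level lies at distance of order $(k/N)^{2/3}$ from the edge. At a hard edge the levels are pressed against a wall, the density is $D/\sqrt x$, and the distance is of order $(k/N)^2$. In equilibrium the passage from one edge to the other takes place on the soft scale. For $\beta=2$ it is governed by the second Painlevé equation [1].

Eriksen and Chen [2] studied a hard edge under a parametric perturbation, using the Brownian motion model of Dyson [3] with zero flux at the wall. They linearized the hydrodynamical equation about $D/\sqrt x$, and found decay modes built from $J_{1/3}$ and the transport law $x\sim t^{2/3}$. Linearization presupposes that the hard edge persists. A finite perturbation can create it or destroy it, and these two events are the subject of this paper.

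Without a wall, the edge of Dyson's model has Airy$_\beta$ statistics under general conditions [4, 5]. An absorbing boundary was treated in [6], the infinite equilibrium dynamics at a repelling hard edge in [7], and comparison methods for the hydrodynamical equation in [8]. To our knowledge, neither the impact on a reflecting wall nor the departure from it has been described before.

The levels $0\le x_1\le\dots\le x_N$ obey

$$dx_j=\sqrt{\frac{2}{\beta N}}\,dB_j+\Big(v+\frac1N\sum_{k\ne j}\frac1{x_j-x_k}\Big)dt+N\delta_{j1}\,dL. \tag{1}$$

Here $v$ is a constant force, or equivalently the speed at which the wall recedes. The impulse $L$ is continuous and non-decreasing, and grows only when $x_1=0$. For every $\beta>0$ and every initial configuration, Eq. (1) has a unique strong solution, and the singular terms are integrable in time [9, 10].

For large $N$ the function $W(z,t)=v+N^{-1}\sum_j(z-x_j)^{-1}$ formally satisfies

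$$\partial_tW+W\partial_zW=\frac{P(t)}{z^2}, \tag{2}$$

where $P=dL/dt=\pi^2D^2/2$ is the unknown pressure on the wall. Our results on the levels are proved directly from Eq. (1).

Let $T=\sup\{t:x_1(t)=0\}$ be the time of last contact. The main result is the following.

**Theorem 1.** *Let $\beta>0$ and $v>0$. Suppose that the initial configurations are deterministic, and that their empirical measures converge weakly to a probability measure $\mu_0$ with $v<\int d\mu_0(x)/x\le\infty$. There is $C=C(\beta,v,\mu_0)$ such that, for all large $N$ and $1\le k_0\le N/C$, the following hold with probability at least $1-C/k_0^2$. We have $C^{-1}\le T\le C$,*

$$C^{-1}\Big(\frac kN\Big)^{9/10}\le x_k(T)\le C\Big(\frac kN\Big)^{16/23}\qquad\text{for all }k_0\le k\le N/C, \tag{3}$$

$$L(T)-L(T-s)\ge C^{-1}s^{13/3}\qquad\text{for all }C(k_0/N)^{9/23}\le s\le C^{-1}. \tag{4}$$

Since $16/23>2/3$, it follows that $N^{2/3}x_k(T)\to0$ in probability for each fixed $k$. Soft edge scaling would also give $s^5$ in Eq. (4). No regularity of $\mu_0$ is assumed. If instead $\int d\mu_0/x<v$, Lemma B2 shows that there is, with high probability, no contact after a time $o(1)$.

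Theorem 1 is proved in Sections 2 and 3. Section 4 constructs a similarity solution of Eq. (2). Section 5 treats the impact, and Section 6 works out an example. The exponents in Eq. (3) are bounds. We do not prove that the levels follow a single power law, and we consider only a constant force.

## 2 The moving scale.

The characteristics of Eq. (2) satisfy Kepler's equation $\ddot z=P(t)/z^2$, which accounts for the law $t^{2/3}$. This equation is invariant under multiplication of $z$ by $\omega=e^{2\pi i/3}$. A characteristic that starts along the ray $\arg z=2\pi/3$ therefore stays on it, whatever the pressure may be.

The condition that $W(\omega r)/\omega$ be real reads

$$\frac1N\sum_j\frac{r+x_j}{r^2+rx_j+x_j^2}=v. \tag{5}$$

We take Eq. (5) as the definition of a length $r$ at finite $N$. The left side decreases strictly in $r$, so $r>0$ exists exactly when $N^{-1}\sum 1/x_j>v$.

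Put $q(x)=1+x+x^2$. To a test function $\varphi$ on $[0,\infty)$ we attach

$$f=\varphi/q,\qquad g=q^2f'=q\varphi'-q'\varphi,\qquad g[x,y]=\frac{g(x)-g(y)}{x-y},$$

with $g[x,x]=g'(x)$. For $R>0$ let

$$\Lambda_\varphi(R)=\frac1{NR^2}\sum_jf(x_j/R),\qquad h(R)=\Lambda_1(R),\qquad \langle\varphi\rangle=\frac{\Lambda_\varphi(R)}{h(R)}.$$

Thus $\langle\cdot\rangle$ is the mean under a probability measure. For functions of $x$ and $y$ it denotes the mean under the product measure. We define the growth rate

$$\Gamma_\varphi=2+\frac{\langle g[x,y]\rangle}{2\langle\varphi\rangle}. \tag{6}$$

Two test functions will be used:

$$\varphi_-(x)=1-\frac{9}{4(x+3)},\qquad \varphi_+(x)=\Big(x+\frac13\Big)^{1/3}.$$

Both have $g(0)=0$. We write $\Lambda_\pm$ and $\Gamma_\pm$ for the corresponding quantities, and $Q=\langle\varphi_+\rangle/\langle\varphi_-\rangle$. The next lemma is checked in Appendix A.

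**Lemma 1.** *For every probability measure on $[0,\infty)$ with $\langle\varphi_+\rangle<\infty$, we have $\Gamma_-\ge 9/16$ and $\Gamma_+\le 8/9$. If $Q\ge100$, then $\Gamma_+\le\Gamma_-$.*

From now on $R=r$ unless another scale is shown. Put

$$n=Nr^2h=\sum_j\frac1{q(x_j/r)},\qquad d\tau=h\,dt.$$

The number $n$ measures how many levels lie within a distance of order $r$ from the wall.

**Lemma 2.** *Fix $Q_1$. As long as $r$ exists, $Q\le Q_1$ and $n\ge1$,*

$$d\ln r=-d\tau+de_0,\qquad d\ln\Lambda_\pm=\Gamma_\pm\,d\tau+de_\pm,\qquad d\ln h=d\tau-\frac{dL}{r^3h}+de_1. \tag{7}$$

*Each error $e$ is a continuous semimartingale starting at $0$, with drift $O(n^{-1})\,d\tau$ and quadratic variation $O(n^{-2})\,d\tau$. The constants depend only on $\beta$ and $Q_1$.*

*Proof.* Let $F$ be a function of the levels with $\partial_jF=\chi(x_j)$, where $\chi$ may depend on the configuration. By Itô's formula its wall term is $N\chi(0)\,dL$, and its drift is

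$$\Big\{\frac1{2N}\sum_{i,j}\chi[x_i,x_j]+v\sum_j\chi(x_j)\Big\}-\frac1{2N}\sum_j\chi'(x_j)+\frac1{\beta N}\sum_j\partial_j^2F. \tag{8}$$

Call the expression in braces the main drift. It is linear in $\chi$, so it obeys the ordinary chain rule.

From $q(x)-q(y)=(x-y)(1+x+y)$ we obtain

$$g[x,y]=q(x)q(y)f'[x,y]+(1+x+y)\big(q(x)f'(x)+q(y)f'(y)\big).$$

Put $U(R)=v/R-\Lambda_{1+x}(R)$, so that Eq. (5) says $U(r)=0$. At a *fixed* scale $R$, the identity shows that the main drift of $\Lambda_\varphi(R)$ is

$$h(R)^2\Big(\tfrac12\langle g[x,y]\rangle-\langle xqf'\rangle\Big)+h(R)U(R)\langle qf'\rangle. \tag{9}$$

We also have $R\,\partial_R\Lambda_\varphi=-h(R)\langle2\varphi+xqf'\rangle$.

For $\varphi=1+x$ we have $g=-2x-x^2$, and the large bracket in Eq. (9) equals $-b$, where $b=\langle q'/q\rangle$. Moreover

$$\partial_R\big(RU(R)\big)=h(R)\,b. \tag{10}$$

Differentiating $rU(r)=0$ shows that $\ln r$ has main drift $-h$. The terms $\langle xqf'\rangle$ then cancel in the main drift of $\Lambda_\varphi(r)$, which equals $h\Gamma_\varphi\Lambda_\varphi$.

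For $\varphi=1$ we have $\Gamma_1=1$ and $f'(0)=-1$. For $1+x$ and $\varphi_\pm$ we have $f'(0)=0$. This gives the explicit terms of Eq. (7).

It remains to bound the errors. Write $\xi_j=x_j/r$ and $f_0=(1+x)/q$. Then

$$\partial_j\ln r=\frac{f_0'(\xi_j)}{nrb},\qquad \partial_j\ln\Lambda_\varphi=\frac{f'(\xi_j)}{nr\langle\varphi\rangle}-\frac{\langle2\varphi+xqf'\rangle}{\langle\varphi\rangle}\,\partial_j\ln r .$$

Since $\langle\varphi_+\rangle\le Q_1$, the number $b$ is bounded below. For $\varphi=1,\varphi_\pm$, each average above, multiplied by $n$, is a sum $\sum_kp(\xi_k)$ with $|p|+(1+x)|p'|\le C(1+x)^{-5/3}$. Such a sum is $O(n)$, and its derivative in $x_j$ is $O(1/r)$. For each of the four logarithms it follows that

$$r|\partial_jF|+r^2|\chi'(x_j)|+r^2|\partial_j^2F|\le\frac{C}{n\,q(\xi_j)}.$$

The last two terms of Eq. (8) are therefore $O(1/(Nr^2))=O(h/n)$. The quadratic variation grows at rate $O(1/(Nnr^2))=O(h/n^2)$. ∎

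## 3 Lift-off.

We now prove Theorem 1. Constants $c,C$ depend only on $\beta,v,\mu_0$, and $\asymp$ means equality up to such constants. By hypothesis, the initial values of $r$, $h$ and $Q$ converge to positive finite limits. In particular $n(0)\asymp N$. In Steps 1, 2 and 4 the arguments of $r,h,n$ are times.

**Step 1. Descent to the microscopic scale.** Fix $Q_0\ge100$ exceeding the limit of $Q(0)$, and put $Q_1=e^5Q_0$. Let $n_0$ lie between a large constant and $cN$. Let $\zeta$ be the first time at which $n=n_0$, or $Q=Q_1$, or one of the four errors has modulus $1$.

Before $\zeta$ we have $h\asymp\Lambda_-\asymp\Lambda_+$. For $s\le t\le\zeta$ and $\Delta=\tau(t)-\tau(s)$, Lemmas 1 and 2 give

$$\frac{r(t)}{r(s)}\asymp e^{-\Delta},\qquad ce^{9\Delta/16}\le\frac{h(t)}{h(s)}\le Ce^{8\Delta/9},\qquad ce^{-23\Delta/16}\le\frac{n(t)}{n(s)}\le Ce^{-10\Delta/9}. \tag{11}$$

Hence $\tau\le C+\ln N$ before $\zeta$, and $r$ cannot reach zero earlier. Since $dt=d\tau/h$, we also get

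$$\zeta-s\le C/h(s). \tag{12}$$

The bound $Q=Q_1$ is never reached. Indeed, $\Gamma_+\le\Gamma_-$ during any excursion of $Q$ above $Q_0$, so $Q\le e^4Q_0$.

By Eq. (11), $\int_0^\zeta n^{-1}d\tau\le C/n_0$ and $\int_0^\zeta n^{-2}d\tau\le C/n_0^2$. By Doob's inequality, an error reaches modulus $1$ with probability at most $C/n_0^2$. Outside this event, $n(\zeta)=n_0$.

**Step 2. Location of the last contact.** The last equation in (7), together with Eq. (11), gives

$$\int_s^t\frac{dL}{r^3h}\ge\frac\Delta9-C. \tag{13}$$

The right side is at least $1$ once $\Delta$ reaches some constant $C_1$, and then the wall has been touched. By Eq. (11) there is consequently a constant $C_2$ such that $T\ge s$ whenever $s\le\zeta$ and $n(s)\ge C_2n_0$.

For the opposite bound, evaluate $r$ and $h$ at time $\zeta$. Each summand in Eq. (5) is at least $1/(x_j+r)$. Hence

$$v-\frac1N\sum_j\frac1{x_j+2r}\ge\frac1N\sum_j\frac{r}{(x_j+r)(x_j+2r)}\ge\frac{rh}3 .$$

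Apply Lemma B2 from time $\zeta$, with $m=0$, $\delta=rh/12$, and $A$ chosen so that $z(\zeta)=-2r$. For large $n_0$ we have $\ell=12C_\beta r/n_0\le r/12$. Thus $A\le v-rh/3+\ell h\le v-rh/4$, and

$$x_1(\zeta+t)>-2r+\frac{rh}6\,t+M_t\qquad\text{for all }t\ge0.$$

By the exponential martingale inequality, $M_t\ge-r-rht/12$ for all $t$, except with probability $e^{-\beta n_0/12}$. Then $T\le\zeta+36/h(\zeta)$. By Eqs. (11) and (12), there is a constant $C_3$ such that

$$T\le s+C_3/h(s)\qquad\text{for all }s\le\zeta. \tag{14}$$

**Step 3. The larger scales are frozen.** Let $\sigma\le\zeta$ be a stopping time, and let $r,h,n$ denote the values at $\sigma$. We claim that there is a constant $K'$ such that, with conditional probability at least $1-C/n^2$,

$$\#\{j:x_j(t)\le K'r\}\asymp n\qquad\text{for all }\sigma\le t\le\sigma+C_3/h. \tag{15}$$

Take the fixed scale $R=Kr$ with $K\ge1$. At time $\sigma$,

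$$K^{-2}h\le h(R)\le h\big\langle\min\{1,(1+x)^2/K^2\}\big\rangle\le CK^{-1/3}h .$$

Integrating Eq. (10) from $r$ to $R$ gives $0\le U(R)\le CK^{-1/3}h$. Put $H=\Lambda_-(R)\asymp h(R)$, and let $\bar H=CK^{-1/3}h$ bound both $H$ and $U(R)$ at time $\sigma$.

Run the process until $H$ changes by a factor $2$ or $|U(R)|$ reaches $2\bar H$. Up to that time $NR^2H\ge cn$. Neither $H$ nor $U(R)$ has a wall term. For $\varphi_-$ and for $1+x$, the large bracket and $\langle qf'\rangle$ in Eq. (9) are bounded.

By Eqs. (8) and (9), $\ln H$ and $U(R)/\bar H$ therefore have drift $O(\bar H)\,dt$ and quadratic variation $O(\bar H/n^2)\,dt$. Over a time $C_3/h$ the total drift is $O(K^{-1/3})$. For large $K$, Doob's inequality shows that the process is stopped in this time with probability at most $C/n^2$.

Use this at one large constant $K$ and at a much larger constant $K'$. Throughout the time interval,

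$$h(Kr)\ge cK^{-2}h,\qquad h(K'r)\le CK'^{-1/3}h .$$

The second bound gives the upper estimate in Eq. (15). The levels beyond $K'r$ contribute at most $3h(K'r)$ to $h(Kr)$, which is less than half of it when $K'$ is large. Each remaining level contributes at most $1/(NK^2r^2)$. This gives the lower estimate.

**Step 4. Conclusion.** For $C_2n_0\le n_i=2^in_0\le n(0)$, let $\sigma_i$ be the first time at which $n=n_i$. Apply Step 3 on each event $\{\sigma_i\le\zeta\}$. The exceptional probabilities add up to at most $C/n_0^2$.

By Step 2, Eq. (15) then holds at $t=T$ for every $i$. By Eq. (11),

$$c\,(n_i/N)^{9/10}\le r(\sigma_i)\le C\,(n_i/N)^{16/23}.$$

Let $Cn_0\le k\le N/C$. Choose one $n_i\asymp k$ for which the count in Eq. (15) is at least $k$, and another for which it is less than $k$. With $n_0=k_0/C$ this proves Eq. (3). Bounded values of $k_0$ are covered by enlarging $C$.

Eq. (14) at $s=0$ gives $T\le C$. The time at which $\tau=1$ is at least $c$, and it precedes $T$ by Step 2.

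Finally, Eq. (11) gives $r\ge ch^{-16/9}$ before $\zeta$, and $h(\zeta)\ge c(N/n_0)^{9/23}$. For $s$ as in Eq. (4), let $t$ be the first time at which $h=C_3/s$. Then $\tau(\zeta)-\tau(t)\ge C_1$, and $t\ge T-s$ by Eq. (14). By Eq. (13), the impulse received after $t$ is at least $c\,r(t)^3h(t)\ge c\,s^{13/3}$. ∎

## 4 Similarity solution.

A similarity solution corresponds to a measure $\langle\cdot\rangle$ which does not change with $\tau$. Its exponent is not fixed by dimensional analysis, so this is self-similarity of the second kind in the sense of Barenblatt [11].

For a probability measure $\nu$ on $[0,\infty)$ put

$$F(\xi)=\int\Big(\frac{q(x)}{x-\xi}-1-x\Big)d\nu(x)=\xi+q(\xi)S(\xi),\qquad S(\xi)=\int\frac{d\nu(x)}{x-\xi}.$$

**Theorem 2.** *There exist a real $\gamma$ and a probability measure $\nu$ with $\langle x^{1/3}\rangle<\infty$ such that*

$$(F-\xi)F'=\gamma\,(\xi^{-2}-F). \tag{16}$$

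*Every such pair has $1/4<\gamma<1/3$. With $r=(-t)^{1/(1-\gamma)}$, the function $W=\dot r\,F(z/r)$ solves Eq. (2) for $t<0$, with $P=\gamma r\dot r^2$. For $z<0$ it tends to $C(-z)^\gamma$ as $t\uparrow0$, with $C>0$. The corresponding level density is proportional to $x^\gamma$.*

This solution has infinite mass and is a model for the neighbourhood of the wall.

*Proof.* **Existence.** We use the fixed point argument for inward vector fields [12]. Let $\mathcal C$ be the set of positive measures with $\nu(\varphi_-)=1$ and $\nu(\varphi_+)\le100$. It is convex and weakly compact. Define

$$V(\nu,\varphi)=\tfrac12\langle g[x,y]\rangle+(2-\Gamma_-)\langle\varphi\rangle,$$

where the averages refer to $\nu$ normalized to mass one. Let $\mathcal T$ be the space of polynomials $\varphi$ in $1/(x+3)$ with $g(0)=0$. For $\varphi\in\mathcal T$, $V$ is continuous in $\nu$.

Suppose that $\nu$ maximizes $\nu(\varphi)$ on $\mathcal C$. Since $4\delta_0$ satisfies the inequality constraint strictly, there are Lagrange multipliers $\lambda_-\in\mathbb R$ and $\lambda_+\ge0$. The function $\tilde\varphi=\varphi-\lambda_-\varphi_--\lambda_+\varphi_+$ is non-positive and vanishes on the support of $\nu$. Moreover $\lambda_+=0$ unless $Q=100$.

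On the support, the origin included, we then have $\tilde g=0$ and $\tilde g'\le0$. Hence $V(\nu,\tilde\varphi)\le0$. Also $V(\nu,\varphi_-)=0$, and $\lambda_+V(\nu,\varphi_+)\le0$ by Lemma 1. Thus $V(\nu,\varphi)\le0$.

Suppose that no $\nu\in\mathcal C$ makes $V(\nu,\cdot)$ vanish on $\mathcal T$. Compactness then gives $\varphi_1,\dots,\varphi_l\in\mathcal T$ with $\sum_iV(\nu,\varphi_i)^2>0$ on $\mathcal C$. Send $\nu$ to the set of maximizers for the test function $\sum_iV(\nu,\varphi_i)\varphi_i$. By the Kakutani–Fan–Glicksberg theorem this map has a fixed point. There $\sum_iV(\nu,\varphi_i)^2\le0$, a contradiction.

Normalize a zero $\nu$ of $V$, and put $\gamma=1-\Gamma_-$. For $\varphi=1$ we have $V=\gamma$ and $g(0)=-1$. Hence $V(\nu,\varphi)=-\gamma g(0)$ for every polynomial in $1/(x+3)$. By expansion about $\xi=-3$ and analytic continuation, the same holds for $\varphi=1/(x-\xi)$. For this function $g=-3-2q'(\xi)\varphi-q(\xi)\varphi^2$, and we get

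$$S\big((qS)'+1+\gamma\big)=\gamma(1-\xi)/\xi^2 .$$

Multiplication by $q(\xi)$ gives Eq. (16).

**Bounds on $\gamma$.** Put $p=(x-\bar\omega)/(x-\omega)$. Then $|p|=1$ and $0<\arg p\le2\pi/3$. We have $F(\omega)=\omega$, $F'(\omega)=\langle p\rangle=:a$, and $F''(\omega)=2\langle p^2-p\rangle/(i\sqrt3)$. Differentiating Eq. (16) once and twice at $\omega$ gives

$$a^2-(1-\gamma)a+2\gamma=0,\qquad \langle p^2\rangle=a+\frac{3\gamma(1-\omega)}{d},\qquad d:=3a-2+\gamma .$$

Since $\operatorname{Im}a>0$, we get $|a|^2=2\gamma$, so $0<\gamma\le1/2$. Also

$$\operatorname{Re}a=\frac{1-\gamma}2,\qquad (\operatorname{Im}a)^2=3\gamma-\frac{(1+\gamma)^2}4,\qquad |d|^2=23\gamma-2-2\gamma^2 .$$

The inequality $|\langle p^2\rangle-a^2|\le1-|a|^2$ becomes $\gamma|E|\le(1-2\gamma)|d|$, where

$$E=\tfrac12(8-\gamma)(1-2\gamma)+i\Big((7-2\gamma)\operatorname{Im}a-\tfrac{3\sqrt3}2\Big).$$

For $1/3\le\gamma\le1/2$ we have $|d|^2\le49\gamma^2$ and $(\operatorname{Re}E)^2\ge14(1-2\gamma)^2$. Hence $(\operatorname{Im}E)^2\le35/9<4$. But $\operatorname{Im}E$ increases on this interval, starting from $19\sqrt5/9-3\sqrt3/2>2$. Therefore $\gamma<1/3$.

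Next, $X=\operatorname{Re}(e^{-i\pi/3}p)$ lies in $[1/2,1]$, so $\langle(2X-1)(1-X)\rangle\ge0$. Put $y=\sqrt3\operatorname{Im}a/(1+\gamma)$, so that $y^2+\frac34=9\gamma/(1+\gamma)^2$. The inequality becomes

$$(y-1)(1+12y^2)+\big(y^2+\tfrac34\big)(2y-1)=14y^3-13y^2+\tfrac52y-\tfrac74\ge0 .$$

If $\gamma\le1/4$, then $y\le5/6$, and the cubic is at most $-\frac43y^2+\frac52y-\frac74<0$. Therefore $\gamma>1/4$.

**The final density.** Since $r\ddot r=\gamma\dot r^2$, Eq. (2) reduces to Eq. (16). As $\xi\to-\infty$, the integral formula gives $F=O(|\xi|^{2/3})$ and $F'\ge c\,\xi^{-2}$. Eq. (16) then forces $F<\xi^{-2}$.

The limit $F(-\infty)$ cannot be zero, since that would give $F\ge c/|\xi|$. So $F$ is eventually negative and bounded away from zero, and $F'/F=\gamma/\xi+O(|\xi|^{-4/3})$. Hence $F\sim-C|\xi|^\gamma$, which gives the stated limit. ∎

We conjecture that $\gamma$ is unique, and that the true exponent in Eq. (3) is $1/(1+\gamma)\in(3/4,4/5)$.

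## 5 Impact.

We now turn to the creation of the hard edge. Let $\mathrm{Lag}_m$ be the Laguerre ensemble with density proportional to

$$\prod_{i<j}|Y_i-Y_j|^\beta\,e^{-\beta\sum_jY_j},\qquad 0\le Y_1\le\dots\le Y_m .$$

Let $v$ be any real number. We assume that the initial levels are deterministic and positive, and that for some $u>0$

$$\frac1N\sum_j\frac1{x_j(0)}\to v+u,\qquad \lim_{\eta\to0}\limsup_{N\to\infty}\frac1N\sum_{x_j(0)\le\eta}\frac1{x_j(0)}=0. \tag{17}$$

In words, the levels near the wall are driven towards it at speed $u$, and they contribute little to this force themselves.

**Theorem 3.** *Let $\beta>0$ and assume Eq. (17). Let $t=t_N\to0$ with $Nt\to\infty$. For $0<\varepsilon<1$, let $m_\pm$ be the number of initial levels in $[0,(1\pm\varepsilon)ut]$. On an extension of the probability space there are vectors $Y^\pm$ with laws $\mathrm{Lag}_{m_\pm}$ such that, with probability tending to one,*

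$$Nu\,x_j(t)\ge(1-\varepsilon)Y_j^+\quad(j\le m_+),\qquad Nu\,x_j(t)\le(1+\varepsilon)Y_j^-\quad(j\le m_-),$$

*and $x_j(t)\ge\varepsilon ut/4$ for $j>m_+$.*

Finite ensembles at a hard edge also arise in equilibrium, for $\beta=2$, when a new component of the spectrum is populated [13]. Here their size is set by the motion of the edge.

*Proof.* By Eq. (17), $m_\pm=o(Nt)$. Fix $\delta>0$ small compared with $\varepsilon u$. All estimates below hold with probability tending to one.

**The barriers.** For $m=m_\pm$, let $Y(\theta)$ be the stationary reflected diffusion

$$dY_j=\sqrt{2/\beta}\,d\tilde B_j+\Big(\sum_{k\ne j}\frac1{Y_j-Y_k}-1\Big)d\theta+\delta_{j1}\,d\tilde L,$$

whose law at each time is $\mathrm{Lag}_m$. The bidiagonal model [14] gives $\mathbb EY_m\le Cm$.

The process $Y_m(\theta)+\theta$ is a submartingale. On an interval of length $\eta Nt$, Doob's inequality gives $\mathbb P(\sup Y_m\ge2\eta Nt)\le Cm/(\eta Nt)$. Hence $Y_m=o(Nt)$ uniformly for $\theta\le CNt$.

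For deterministic Lipschitz functions $a(s)>0$ and $b(s)$, put

$$y_j(s)=b(s)+\frac{a(s)}N\,Y_j\Big(\int_0^s\frac{N}{a^2}\Big).$$

Choose $\tilde B$ so that $y_j$ and $x_j$ have the same noise. Then $y$ has the pair repulsion of Eq. (1), a wall at $b$, and the external drift

$$\dot b-\frac1a+\frac{\dot a}{N}Y_j. \tag{18}$$

We compare $y$ with the first $m$ levels by Lemma B1, counting the repulsion of the other levels as an external drift.

**Upper bound.** Choose a smooth $f$ with $0\le f\le1/x$, $f'(0)=0$, and $f=1/x$ for $x\ge\eta$. By Itô's formula, $N^{-1}\sum f(x_k(s))$ changes by $o(1)$ on $[0,t]$. For small $\eta$, the external drift of $x_j$, $j\le m_-$, is therefore at most

$$v-\frac1N\sum_{k>m_-}f(x_k)\le-u+\delta .$$

First keep $a=1/\delta$, and move $b$ from $(1-\varepsilon)ut$ to $0$ at speed $u-3\delta$. This takes a time at most $(1-\varepsilon/2)t$. In the remaining time keep $b=0$, and lower $a$ linearly to $1/(u-2\delta)$.

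Throughout, the drift (18) is at least $-u+2\delta-o(1)$. Hence $x_j\le y_j$, which gives the upper bound.

**Lower bound.** Apply Lemma B2 with $m=m_+$ and $A=v+u+\delta$. Put $z_0=(1+\varepsilon/2)ut$. For $j>m_+$, the products $x_j(0)\,\psi(x_j(0)-z_0)$ are bounded, and they tend to $1$ uniformly on $x_j(0)\ge\eta$. Eq. (17) therefore gives $z(0)\ge z_0$.

The martingale in Lemma B2 is of order $\sqrt{t/N}=o(t)$. So $z(s)\ge\varepsilon ut/4$ on $[0,t]$, which proves the last assertion of the theorem. Moreover, a level $x_j\le z$ with $j\le m_+$ has external drift at least $v-A=-u-\delta$.

Take $a=1/(u+2\delta)$ and $b(s)=\delta(s-t)$, so that the drift (18) equals $-u-\delta$. We have $y_j(0)\le0$, and $y_j\le z$ throughout. Lemma B1 gives $y_j\le x_j$. ∎

## 6 Levels released from a point.

As an example, let all levels start at $a>0$, with $av<1$. Without the wall they would be $y_j(t)=a+vt+\sqrt t\,\lambda_j$, where $\lambda$ has the law of the Gaussian $\beta$-ensemble with limiting support $[-2,2]$. Let $t_0$ be the first zero of the edge $a+vt-2\sqrt t$. The speed of impact is $u=t_0^{-1/2}-v>0$.

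We use three known facts, each valid for all $\beta>0$.

1. The variables $N^{2/3}(\lambda_j+2)$ converge jointly in law to the eigenvalues $\alpha_j$ of the stochastic Airy operator [15].
2. For each $\kappa>0$, outside an event of probability $e^{-N^c}$, every $\lambda_j$ is within $N^{-2/3+\kappa}\min(j,N+1-j)^{-1/3}$ of its semicircle quantile [16].
3. Under $\mathrm{Lag}_m$, the variables $2mY_j$ converge jointly in law, as $m\to\infty$, to the eigenvalues of the stochastic Bessel operator with parameters $(\beta,2/\beta-1)$ [17].

**Corollary 4.** *(a) Let $m(s)=\#\{j:\alpha_j\le us/\sqrt{t_0}\}$, and let $s$ be a point at which $m$ is almost surely continuous. The point process $\{Nu\,x_j(t_0+sN^{-2/3})\}$ converges in law, in the vague topology, to the mixture $\sum_{k\ge0}\mathbb P(m(s)=k)\,\mathrm{Lag}_k$.*

*(b) Let $N^{-2/3+\kappa}\le s_N\to0$ for some $\kappa>0$, and put $m_N=\frac{2N}{3\pi}(us_N/\sqrt{t_0})^{3/2}$. Then the variables $2m_NNu\,x_j(t_0+s_N)$ converge jointly in law to the Bessel eigenvalues of fact 3.*

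*Proof.* Apply fact 2 on a time grid of mesh $1/N$. The drift of $y_1$ is at most $v$, so $y_1$ is bounded below by its value at the next grid point, up to an error $o(N^{-1/2})$. Hence, with high probability, there is no contact before $t_0-N^{-1/2}$.

Put $t_K=t_0-KN^{-2/3}$. On $[t_0-N^{-1/2},t_K]$, the test function $f$ of Section 5 shows that $x_1$ has negative drift. A contact in this interval would leave $x_1(t_K)$ of order at most $N^{-3/4}$. On the other hand, $x_1\ge y_1$ by Lemma B1.

Consider the event $y_1(t_K)\ge N^{-2/3}$, whose probability is close to one for large $K$. On this event, with high probability, there has been no contact and $x(t_K)=y(t_K)$. Fact 2 then gives Eq. (17) at time $t_K$, and we apply Theorem 3 from that time.

In case (a), the numbers $m_\pm$ count, in the limit, the $\alpha_j$ below $u(s\pm\varepsilon(K+s))/\sqrt{t_0}$. In case (b), fact 2 gives $m_\pm/m_N\to(1\pm\varepsilon)^{3/2}$. Let $N\to\infty$, then $\varepsilon\to0$, then $K\to\infty$. The upper and lower bounds on the joint distribution functions have the same limit. ∎

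For $v>0$ the condition $av<1$ is also the hypothesis of Theorem 1. The same spectrum thus arrives at the wall with Airy statistics and leaves it on a strictly smaller scale.

## Appendix A. Check of the growth rates.

We prove Lemma 1. Put $w(x)=1/(x+3)$ and $\bar w=\langle w\rangle$.

For $\varphi=w$ we have $g=-3+10w-7w^2$, so $\langle g[x,y]\rangle=-10\bar w^2+14\bar w\langle w^2\rangle$. For $\varphi=1$ we have $g[x,y]=-2$. Since $\langle w^2\rangle\le\bar w/3$,

$$\Gamma_-\ge2-\frac{1-6\bar w^2}{1-9\bar w/4}. \tag{19}$$

The right side is at least $9/16$, because $6\bar w^2-\frac{207}{64}\bar w+\frac7{16}$ has negative discriminant. Eq. (19) also gives

$$\Gamma_--\Big(\frac89-\frac53\bar w\Big)\ge\frac{\frac19-\frac56\bar w+\frac94\bar w^2}{1-9\bar w/4}\ge\frac{11}{324}>\frac1{30}. \tag{20}$$

For $\varphi_+$ we have $g'=q\varphi_+''-2\varphi_+\le-\frac{20}9\varphi_+$, since $q\ge(x+1/3)^2$. Let $x\ge y$, $X=\varphi_+(x)$ and $Y=\varphi_+(y)$. The mean of $\varphi_+$ over $[y,x]$ is $\frac34(X^4-Y^4)/(X^3-Y^3)$. This is at least $\frac34X$, and by concavity it is at least $\frac12(X+Y)$. Hence

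$$-g[x,y]\ge\tfrac{10}9(X+Y),\qquad -g[x,y]\ge\tfrac53X .$$

The first inequality gives $\Gamma_+\le8/9$. Now combine the two with weights $1-3w(y)$ and $3w(y)$, and use $Yw(x)\le Yw(y)\le1/3$. This gives

$$-g[x,y]\ge\tfrac{10}9(X+Y)+\tfrac53\big(Xw(y)+Yw(x)\big)-\tfrac53 .$$

Both sides are symmetric in $x$ and $y$. Averaging, we obtain

$$\Gamma_+\le\frac89-\frac53\bar w+\frac5{6\langle\varphi_+\rangle}.$$

If $Q\ge100$, then $\langle\varphi_+\rangle\ge25$, and Eq. (20) gives $\Gamma_+\le\Gamma_-$. ∎

## Appendix B. Two comparison lemmas.

The first lemma is the standard monotonicity of Dyson's model (compare [8]), with walls added.

**Lemma B1.** *Let $x$ and $y$ be ordered systems of $m$ levels with the same noise and the pair repulsion of Eq. (1). They may have different external drifts and different moving walls. Suppose that $x(0)\le y(0)$ and that the wall of $x$, if present, lies at or below the wall of $y$. Suppose also that the external drift of $x_j$ is at most that of $y_j$ whenever $x_j>y_j$. Then $x\le y$ as long as these conditions hold.*

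*Proof.* The differences $d_j=x_j-y_j$ have finite variation. The repulsion contributes

$$-\frac2N\sum_{i<j}\frac{(d_i^+-d_j^+)(d_i-d_j)}{(x_i-x_j)(y_i-y_j)}\le0$$

to the derivative of $\sum_j(d_j^+)^2$. The external drifts and the wall of $y$ contribute non-positive terms. The wall of $x$ acts only when $d_1\le0$. So the sum stays zero. ∎

The second lemma adapts the barrier method of Batson, Spielman and Srivastava [18]. The additional term $\ell/d^2$ absorbs the Itô correction.

**Lemma B2.** *Let $A,\delta>0$ and $0\le m<N$. Put $C_\beta=2/\beta+9/\beta^2$, $\ell=C_\beta/(N\delta)$ and $\psi(d)=1/d+\ell/d^2$. For a solution of Eq. (1), define $z(t)<x_{m+1}(t)$ by*

$$\frac1N\sum_{j>m}\psi(x_j-z)=A .$$

*Then $z(t)\ge z(0)+(v-A-\delta)t+M_t$, where $M$ is a continuous martingale with $M_0=0$ and quadratic variation at most $2t/(\beta N)$.*

*Proof.* All sums run over indices greater than $m$. Put $d_j=x_j-z$, $S_k=\sum d_j^{-k}$ and $B=S_2+2\ell S_3$.

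The derivatives $\pi_j=\partial_jz=-\psi'(d_j)/B$ form a probability vector. This bounds the quadratic variation. It also shows that the wall and the first $m$ levels can only increase $z$, and that the force contributes $v$.

The repulsion among the remaining levels contributes

$$-\frac1{2NB}\sum_{i\ne j}\psi'[d_i,d_j]\ge-\frac1{2NB}\sum_{i,j}\psi'[d_i,d_j]=-\frac{S_1B+\ell S_2^2}{NB}=-A+\frac{2\ell^2S_2S_3}{NB}.$$

The Itô term is

$$-\frac1{\beta NB}\sum_{j,k}\psi''(d_k)(\delta_{jk}-\pi_j)^2\ge-\frac{4S_3+12\ell S_4}{\beta NB}.$$

With $\lambda=\ell/d_{m+1}$ we have $\ell^2S_2\ge\lambda^2$ and $\ell S_4\le\lambda S_3$. The total drift is therefore at least

$$v-A+\frac{S_3}{NB}\Big(2\lambda^2-\frac{4+12\lambda}\beta\Big)\ge v-A-\frac{C_\beta}{N\ell},$$

because the bracket is at least $-2C_\beta$ and $S_3/B\le1/(2\ell)$. ∎
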